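# The memory cost of not returning to wrong conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a learner remember in order not to return to a conjecture that the data have refuted? We study this question for learners that extend partial 0/1-valued functions and whose memory consists of stored examples and a state. Memory is measured in terms of the number $m$ of different examples seen. We construct a class that is learnable from every text by storing a single example. Every learner for this class that does not return to wrong conjectures must store $2^{\Omega(\sqrt{\log m})}$ examples, whatever function of $m$ bounds its number of states. For learning with probability one from random texts, we determine the worst-case cost up to a constant factor. Among classes learnable with constant memory, ruling out unboundedly repeated returns costs $\Theta(\log m)$ bits of state if the number of stored examples stays constant, and $\Theta(\log m/\log\log m)$ stored examples if the number of states stays constant. The same memory rules out all returns if infinitely many arguments lie outside the domains of all targets. The lower bounds hold for noncomputable learners with arbitrary conjectures.

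## 1 Introduction

A learner is *decisive* if it never goes back to a conjecture that it has given up [24]. Baliga, Case, Merkle, Stephan and Wiehagen [4] proved that this requirement restricts language learning in Gold's model [13]. Carlucci, Jain, Kinber and Stephan [7] showed that it is already restrictive to forbid returns to *wrong* conjectures. They pointed out that such returns look inefficient, and that developmental psychologists observe them nevertheless.

These necessity results are proved by diagonalizing against computable learners. They do not say whether returning saves any resource. Memory is the obvious candidate, since a learner that forgets why it rejected a conjecture may try it again. But a learner might avoid this without remembering its reasons. It could follow a fixed enumeration, count its steps, or keep a refuted conjecture while it searches for a safe replacement. It could also alter its conjectures in irrelevant places so that no two are equal, as the learners of [4,7] do.

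We show that, in general, no such device makes returns avoidable with constant memory. We work with the extension of partial functions, as in Blum and Blum [5], rather than with exact identification of languages. A learner stores some of the examples it has seen and has an additional state. After $m$ different examples it may use $k(m)$ stored examples and $q(m)$ states. A learner *loops* if the data can make it drop and resume one refuted conjecture any number of times (Definition 6). Our results are as follows.

(a) There is a class $\mathcal C$ that is learnable from every text by a learner that remembers only its last counterexample (Theorem 9).

(b) A learner that learns $\mathcal C$ from every text and does not loop has $k(m)\ge 2^{\Omega(\sqrt{\log m})}$, whatever the function $q$ is (Theorem 12).

(c) A learner that learns $\mathcal C$ merely from random texts and does not loop satisfies $q(m)(2k(m)^2+1)^{k(m)}>m$ for all $m$. The same holds for a class that is closed under nonempty restrictions and has a sample compression scheme of size three (Theorem 16).

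(d) The bound in (c) has the right order when either $k$ or $q$ is constant, with states measured in bits. Every class learnable from random texts with constant memory is so learnable without loops, using a constant number of examples and $O(m^2)$ states (Theorem 17 and Corollary 18).

For classes of total functions, decisiveness on random texts needs only constant memory whenever learning does (Proposition 19). So the cost in (c) comes from not knowing which arguments will ever appear.

Memory limits for language learners were studied in [15,18] and recently in [16]. Their interaction with U-shapes and related constraints was studied in [6,8,17]. The closest earlier work is by Floyd [10]. She called a learner with bounded example storage *acyclic* if it never reinstates a rejected hypothesis, and gave a sufficient condition for her algorithm to be acyclic on maximum classes. Ameur, Fischer, Höffgen and Meyer auf der Heide [3] showed that, without this requirement, learning with boundedly many stored examples amounts to sample compression [11,19]. Order compression schemes [9] and Lu's orders on finite evidence [20] describe learners that progress along a fixed order.

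Our lower bounds assume no such order, and they do not require the learner to react to a counterexample. As far as we know, bounds of this kind are new. They concern partial concept classes in the sense of [2]. We prove no lower bound for total classes of finite VC dimension.

Three ideas in the proofs come from elsewhere. The use of Ramsey theory to make an algorithm behave uniformly goes back to Yao [25]. The nested cycles of Lemma 13 are the bounded time-stamps of Israeli and Li [14]. The learner of Theorem 17 is a variant of Gallant's pocket algorithm [12].

Sections 2 and 3 give the definitions. Section 4 constructs the classes. Sections 5 and 6 treat arbitrary and random texts, Section 7 treats total functions, and Section 8 lists open problems.

## 2 Notation and Preliminaries

We write $\mathcal N=\{0,1,2,\dots\}$. Logarithms are to base 2.

**Definition 1** (a) An *example* is a pair $(x,b)$ with *argument* $x\in\mathcal N$ and *label* $b\in\{0,1\}$. A *target* is a nonempty partial function from $\mathcal N$ to $\{0,1\}$, viewed as a set of examples.

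(b) A *conjecture* is a total function $h:\mathcal N\to\{0,1\}$. The example $(x,b)$ *contradicts* $h$ if $h(x)\ne b$. The conjecture is *correct* for $f$ if $f\subseteq h$, and *wrong* otherwise.

(c) A *text* for $f$ is an infinite sequence whose entries are exactly the examples of $f$. A *random text* for $f$ consists of independent draws from a distribution with support $f$.

A *tournament* is a finite set in which every two different vertices $x,y$ satisfy exactly one of $x\to y$ and $y\to x$. A *chain* is a set of vertices, possibly empty, on which $\to$ is transitive. Every set of vertices that is not a chain contains a directed triangle. A vertex $x$ is *above* a set $S$ if $y\to x$ for all $y\in S$. A set is above $S$ if all its members are.

An *ordered structure* is a finite linearly ordered set with relations from a fixed finite signature, which hold only of tuples of different elements. Substructures are induced, and isomorphisms preserve the order. We use the theorem of Nešetřil and Rödl and of Abramson and Harrington. The form below follows by applying the usual statement once for each isomorphism type.

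**Theorem 2** [1,23] *For every ordered structure $A$ and all $n,r$ there is an ordered structure $B$ with the following property. For every $r$-colouring of the subsets of $B$ with at most $n$ elements, $B$ has a substructure isomorphic to $A$ in which any two such subsets that induce isomorphic structures have the same colour.*

## 3 Memory, Decisiveness and Loops

**Definition 3** A *configuration* is a pair $(s,u)$, where $s\in\mathcal N$ is the *state* and $u$ is a finite tuple of examples. A *learner* $\mathbf M$ assigns a conjecture to each configuration and has an update rule. It starts with state $0$ and the empty tuple. On reading an example $e$ in configuration $(s,u)$, it moves to a configuration $(s',u')$ determined by $s,u,e$. Every entry of $u'$ must be an entry of the concatenation $ue$.

Learners need not be computable. The previous conjecture is not available as free storage.

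**Definition 4** Let $k,q:\mathcal N\to\mathcal N$. The learner $\mathbf M$ *has memory* $(k,q)$ on a class if the following holds for every $m$. After any finite sequence from a target in the class that contains at most $m$ different examples, the configuration $(s,u)$ satisfies $|u|\le k(m)$ and $s<q(m)$. The memory is *constant* if $k$ and $q$ are constant.

**Definition 5** (a) $\mathbf M$ **Bc**-*learns* $f$ from a text if almost all its conjectures on that text are correct. It **Ex**-*learns* $f$ from the text if, in addition, almost all of them are equal.

(b) $\mathbf M$ learns $f$ *from random texts*, in either sense, if it does so with probability 1 for every distribution with support $f$.

(c) $\mathbf M$ *recovers* on $f$ if every finite sequence from $f$ has a finite extension from $f$ after which the conjecture is correct.

These terms apply to a class if they apply to each of its members. Recovery follows from **Bc**-learning from every text. It also follows from **Bc**-learning from random texts, because every finite sequence from $f$ has positive probability.

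**Definition 6** (a) [24] $\mathbf M$ is *decisive* on $f$ if on no text for $f$ does it issue a conjecture $h$, later a conjecture different from $h$, and later $h$ again.

(b) [7] $\mathbf M$ is *Wr-decisive* on $f$ if this never happens with $h$ wrong for $f$.

(c) $\mathbf M$ *loops* on $f$ if there are finite sequences $\sigma,\tau$ from $f$ such that

- the first example $e$ of $\tau$ contradicts the conjecture after $\sigma$;
- after $\sigma$ followed by some initial part of $\tau$, the conjecture agrees with $e$;
- the configurations after $\sigma$ and after $\sigma\tau$ are equal.

$\mathbf M$ loops on a class if it loops on some member.

On a text that begins with $\sigma\tau^n$, such a learner returns $n$ times to the same refuted conjecture. Its answer on the single item $e$ goes from wrong to right and back each time. In particular, a Wr-decisive learner does not loop.

If returns are allowed, constant memory has a simple characterization. For $d,r\ge1$, call a class $(d,r)$-*describable* if there are conjectures $H(j,u)$, indexed by numbers $j<r$ and $d$-tuples $u$ of examples, with the following property. For every target $f$ in the class there are a $j<r$ and a $d$-tuple $u$ from $f$ with $f\subseteq H(j,u)$.

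For the nonempty finite restrictions of the members of a concept class, this is sample compression with side information. The next proposition is the trial-and-error argument of [3] in our setting.

**Proposition 7** *The following are equivalent for a class.*

(a) *It is $(d,r)$-describable for some $d,r$.*

(b) *A learner with constant memory* **Ex**-*learns it from random texts.*

(c) *A learner with constant memory recovers on it.*

**Proof.** Assume (a). The learner stores the next $d$ examples as $u$. It then conjectures $H(0,u),\dots,H(r-1,u)$ in turn, keeping each until it is contradicted. If all are contradicted, it starts again. A wrong conjecture is almost surely contradicted, and each new tuple is suitable with a fixed positive probability. This gives (b), and (b) implies (c).

Assume (c). Every target has a reachable configuration with a correct conjecture. Pad its tuple to a fixed length with examples of the target, and let $j$ record the state and the original length. This gives (a). ∎

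## 4 Two Classes That Are Easy to Learn with Returns

In the targets below, an argument reveals the labels of the arguments below it in a tournament. It reveals nothing about those above it.

A *pattern* is a nonempty tournament with a linear order $<$ and a labelling $a$ of its vertices by 0 and 1. The order need not be related to the arrows. To a pattern $A$ we associate the ordered structure $A^*$ with the relation $\to$ and two further relations:

- $P(y,x)$ holds iff $y\to x$ and $a(y)=1$;
- $R(x_1,x_2,x_3,y)$ holds iff $x_1\to x_2\to x_3\to x_1$, $y\notin\{x_1,x_2,x_3\}$ and $a(y)=1$.

The labelling itself is not part of $A^*$.

List all ordered structures of this signature effectively. Place them one after another on the numbers $0,3,6,\dots$, preserving their orders, with no instances of $\to$, $P$ or $R$ between different structures. Call the result $U$.

**Definition 8** A *copy* of a pattern $A$ is a function $\{(\iota(y),a(y)):y\in A\}$, where $\iota$ is an isomorphism from $A^*$ onto a substructure of $U$. A *chain target* is a copy of a pattern whose tournament is transitive. Let $f_0,f_1,\dots$ be an effective list of all copies, and call the example $(3i+1,1)$ the *key* of $f_i$. Put

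$$\mathcal H=\{f_i:i\in\mathcal N\},\qquad \mathcal C=\{\text{chain targets}\}\cup\{f_i\cup\{(3i+1,1)\}:i\in\mathcal N\}.$$

A nonempty restriction of a copy is a copy of the corresponding subpattern. So both $\mathcal H$ and the set of chain targets are closed under nonempty restrictions. No target is defined at a number $3i+2$.

**Theorem 9** (a) *A computable learner with one state and one stored example* **Ex**-*learns $\mathcal C$ from every text. It never abandons a correct conjecture.*

(b) *$\mathcal H$ is $(3,1)$-describable.*

**Proof.** For an example $e=(x,b)$ with $x$ in $U$, let $h_e(x)=b$. For $y\ne x$, let $h_e(y)=1$ iff $P(y,x)$. If $e$ is the key of $f_i$, let $h_e$ be $f_i\cup\{e\}$ extended by zeros. For all other examples let $h_e$ be zero.

(a) The learner begins with the zero conjecture. Whenever an example $e$ contradicts its conjecture, it stores $e$ alone and conjectures $h_e$. So it never abandons a correct conjecture.

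On a chain target, $h_e$ is right at $e$ and below $e$, and it is 0 above $e$. Hence the learner always stores the highest example with label 1 seen so far, if there is one. Its conjecture is correct once all examples have appeared.

On a target with a key, the first occurrence of the key contradicts the current conjecture, and the next conjecture is correct.

(b) A chain target is extended by $h_e$, where $e$ is its highest example. Describe it by $(e,e,e)$. Any other copy contains three examples whose arguments satisfy $x_1\to x_2\to x_3\to x_1$. These examples give their own labels, and $R(x_1,x_2,x_3,\cdot)$ gives all the others. ∎

Both lower bounds use a part of $U$ on which the learner cannot exploit the numerical values of arguments.

Suppose that the entries of a tuple all belong to one chain target. The *type* of the tuple records its length, the labels of its entries, and how each pair of their arguments compares under $=$, $<$ and $\to$. Once numbers $k$ and $q$ are fixed, a configuration $(s,u)$ is *small* if $s<q$ and $|u|\le k$, and *large* otherwise.

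**Lemma 10** *Fix a learner $\mathbf M$ and numbers $k,q,n$. There is an $f\in\mathcal H$ that contains a copy of every pattern with at most $n$ vertices and has the following properties. Let $(s,u)$ and $(s,u')$ be small, and let each of the tuples $ue$ and $u'e'$ lie in some chain target contained in $f$.*

(a) *Suppose that $ue$ and $u'e'$ have the same type. Then the updates of $(s,u)$ on $e$ and of $(s,u')$ on $e'$ are both large or both small. If they are small, they have the same state, and their tuples arise by selecting the same positions from $ue$ and $u'e'$.*

(b) *Under the same assumption, the conjecture of $(s,u)$ has the same value at the argument of $e$ as the conjecture of $(s,u')$ has at the argument of $e'$.*

(c) *If $e$ is above all entries of $u$ and $e'$ is above all entries of $u'$, then the conclusion of* (b) *also holds when the two types differ only in the label of the last entry.*

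**Proof.** Choose a pattern $A$ that contains all patterns with at most $n$ vertices.

Colour each set $Z=\{z_1<\dots<z_t\}\subseteq U$ with $t\le k+1$ by the following table. For each small configuration with arguments in $Z$, and with any labels, the table lists the values of its conjecture on $Z$. It also lists the update on each example with argument in $Z$, entering only the word "large" if the update is large. Throughout the table, $z_i$ is replaced by its index $i$. The number of possible tables is bounded in terms of $k$ and $q$.

Apply Theorem 2 to $A^*$. The resulting structure $B$ occurs in $U$. So there is a copy $f$ of $A$ in whose domain isomorphic sets of size at most $k+1$ have equal tables.

Let $Z$ and $Z'$ be the sets of arguments of $ue$ and $u'e'$. On a chain, $R$ is empty, and $P$ is determined by the arrows and by the labels of all vertices except the highest. In each of (a), (b) and (c), matching corresponding entries therefore gives an isomorphism from $Z$ to $Z'$. The conclusions follow from the equality of the two tables. ∎

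## 5 Arbitrary Texts

On a chain target, a learner that must succeed on every text has to accommodate each new highest example, since the older examples may never recur. We will fold such a run onto a small target in a way that the learner cannot notice.

The folding rests on the next lemma. It gives time-stamps in the sense of [14] for the case where all lifetimes are known in advance.

**Lemma 11** *Let $[i,d_i]$, for $1\le i\le n$, be nonempty intervals of integers such that no integer lies in more than $K$ of them. One can assign stamps $\lambda(i)$, taking at most $K(K+2)^{3(\log K+1)}$ values, such that the stamps of two different intersecting intervals determine which of them starts first.*

**Proof.** We name each interval by its starting point. Say that $y$ is *inside* $x$ if $x<y$ and $d_y<d_x$. The *depth* of $y$ is 0 if $y$ is inside no interval. Otherwise it is one more than the largest depth of an interval that $y$ is inside. Nested intervals have a common point, so all depths lie in $\{0,\dots,K-1\}$.

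Fix $t$ in this range. Call an interval *outer* if its depth is at most $t$, and *inner* if its depth is at least $t$. We first define $t$-stamps that compare an outer interval with an inner one.

If $x$ is inner, $y$ is outer and $x<y\le d_x$, then $y$ is not inside $x$. So the interval $y$ contains $d_x$. Hence:

$(*)$ For each inner $x$, at most $K-1$ outer intervals $y$ satisfy $x<y\le d_x$.

Divide $\{1,\dots,n\}$ into consecutive nonempty blocks. Each block except the last contains exactly $K$ starting points of outer intervals, and the last contains at most $K$. Append one empty block. The block of an interval is the block containing its starting point.

Colour the blocks from left to right. A block $\beta$ other than the first must avoid

- the colour of block $\beta-1$, and
- the colours of the blocks of all intervals that contain the first point of block $\beta-1$.

At most $K+1$ colours are excluded, so $K+2$ colours suffice.

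The $t$-stamp of an interval $z$ consists of the colour of its block, the colour of the next block, and the number $r(z)$ of outer intervals $y\le z$ in its block. There are at most $(K+2)^3$ such stamps.

Let $x$ be inner, with block $\beta$. Let $y\ne x$ be outer, with block $\gamma$, and suppose that the two intervals intersect. By $(*)$ we have $\gamma\le\beta+1$.

If $\gamma<\beta$, then the interval $y$ contains the first point of block $\beta$. If $\gamma<\beta-1$, it also contains the first point of block $\beta-1$. So whenever $\gamma<\beta$, the colour of $\gamma$ differs from the colours of both $\beta$ and $\beta+1$. The latter two colours also differ from each other.

The $t$-stamps therefore tell which of the cases $\gamma<\beta$, $\gamma=\beta$ and $\gamma=\beta+1$ holds. In the first case $y<x$, and in the last case $x<y$. In the middle case, $y<x$ iff $r(y)\le r(x)$.

Finally, arrange $0,\dots,K-1$ in a balanced binary search tree, so that every search path has at most $\log K+1$ nodes. Let $\lambda(z)$ consist of the depth of $z$ and its $t$-stamps for all $t$ on the search path to that depth. For two depths $t_1\le t_2$, their lowest common ancestor $t$ lies on both paths and satisfies $t_1\le t\le t_2$. The $t$-stamps then decide the comparison. ∎

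**Theorem 12** *Suppose that $\mathbf M$* **Bc**-*learns $\mathcal C$ from every text, has memory $(k,q)$ on $\mathcal C$, and does not loop on $\mathcal C$. Then for all $m\ge1$,*

$$(k(m)+3)^{3\log(k(m)+1)+6}>m.$$

*In particular, $k(m)>2^{\sqrt{(\log m)/3}-1}-3$.*

**Proof.** Suppose that the first inequality fails for some $m$. Write $k=k(m)$, $q=q(m)$, $K=k+1$ and $L=q(m+1)^k$. Over a set of at most $m$ examples there are at most $L$ small configurations.

Let $V$ be the pattern whose vertices are the triples $(i,p,b)$ with $1\le i\le L$, $0\le p\le k$ and $b\in\{0,1\}$. We call $p$ the *slot* of the vertex, and its label is $b$. The arrows follow the lexicographic order of $(i,p,b)$, so $V$ is a chain. The order $<$ is the lexicographic order of $(p,i,b)$.

Take $f$ from Lemma 10 with $n=\max(m,|V|)$, and identify $V$ with a copy of it in $f$.

*A run on $V$.* We present examples in at most $L$ rounds, and stop at once if a large configuration arises.

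Suppose that round $i$ starts in configuration $(s,u)$. Choose a slot $p$ that no entry of $u$ has. The vertices $(i,p,0)$ and $(i,p,1)$ are above all entries of $u$ and compare with them in the same way under $<$. By Lemma 10(c), the conjecture has the same value at both. Let $e_i$ be the one of these two examples that contradicts it. Present $e_i$ repeatedly until the conjecture agrees with $e_i$.

Every round ends. Otherwise we would obtain a text for the chain target $\{e_1,\dots,e_i\}$ on which almost all conjectures are wrong.

Call $e_i$ *present* in round $j$ if $i=j$ or if $e_i$ is stored at the start of round $j$. An example is never shown after its own round, so the rounds in which $e_i$ is present form an interval $[i,d_i]$. At most $K$ examples are present in any round. By induction on the rounds, they have different slots.

*Folding the run.* Apply Lemma 11 to these intervals. Let $w_i$ be the triple consisting of the slot of $e_i$, the label of $e_i$ and $\lambda(i)$.

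We make the set $W$ of these triples into a pattern. Order it by slot, breaking ties arbitrarily, and give $w_i$ the label of $e_i$. Put $w_i\to w_j$ whenever $i<j\le d_i$. Such $w_i$ and $w_j$ are different, because their slots differ. By Lemma 11, no pair of triples receives arrows in both directions. Orient the remaining pairs arbitrarily. Then

$$|W|\le 2K^2(K+2)^{3(\log K+1)}\le(K+2)^{3\log K+6}\le m.$$

So $f$ contains a copy of $W$. Let $e_i'$ be its example corresponding to $w_i$. The examples present in any one round are mapped by $e_i\mapsto e_i'$ to a chain of the same type.

Repeat the run with every $e_i$ replaced by $e_i'$. By Lemma 10(a) and induction on the steps, the two runs have the same states and corresponding tuples as long as the first run is small. If the first run becomes large, so does the second.

The second run uses at most $m$ different examples, all from one target of $\mathcal C$, namely $f$ with its key. So it stays small. Hence all $L$ rounds are completed.

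By Lemma 10(b), the conjecture in the second run is contradicted by $e_i'$ at the start of round $i$ and agrees with $e_i'$ at its end. Among the initial configuration and the $L$ configurations at the ends of its rounds, two are equal. The rounds between them form a loop. This is a contradiction.

For the last assertion, put $y=\log(k(m)+3)$. Then $\log m<y(3y+6)<3(y+1)^2$. ∎

Thus no polylogarithmic number of stored examples suffices for a Wr-decisive learner of $\mathcal C$ from every text. Storing all $m$ examples does suffice: the learner conjectures the data extended by zeros.

## 6 Random Texts

The preceding proof fails for random texts. There the learner may keep a refuted conjecture and wait for forgotten examples to recur. It may also cycle through configurations while its conjecture stays fixed.

We show that a learner without loops nevertheless has a monotone measure of progress on chains. We first prove that on suitable tournaments no such measure can be read off from a few vertices.

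**Lemma 13** (Based on [14]) *For every tournament $G$ and every $b$, there is a tournament $G^{(b)}$ in which every chain with at most $b$ vertices has a subtournament isomorphic to $G$ above it.*

**Proof.** Let $G^{(0)}=G$. Form $G^{(b+1)}$ from three disjoint tournaments $B_0,B_1,B_2$ isomorphic to $G^{(b)}$, with $B_{i+1}$ above $B_i$ and indices taken modulo 3.

A chain meets at most two of the $B_i$. If it lies within $B_i$, then $B_{i+1}$ is above it and contains a subtournament isomorphic to $G$. If a chain with at most $b+1$ vertices meets both $B_i$ and $B_{i+1}$, then at most $b$ of its vertices lie in $B_{i+1}$. Apply the induction hypothesis inside $B_{i+1}$. ∎

**Definition 14** A $(k,Q)$-*scale* on a tournament consists of a real number $\Phi(S)$ for each chain $S$, and a set $\Lambda(T)$ of at most $Q$ real numbers for each set $T$ of at most $k$ vertices, such that:

(I) $\Phi(S)\le\Phi(S')$ for all chains $S\subseteq S'$;

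(II) $\Phi(S)<\Phi(S\cup\{x\})$ whenever $x$ is above the chain $S$;

(III) every chain $S$ has a subset $T$ with $|T|\le k$ and $\Phi(S)\in\Lambda(T)$.

**Lemma 15** *For all $k\ge0$ and $Q\ge1$, some tournament has no $(k,Q)$-scale.*

**Proof.** We use induction on $k$, for all $Q$ simultaneously.

For $k=0$, take a transitive tournament with $Q$ vertices. By (II), its initial segments have $Q+1$ different values of $\Phi$. These cannot all lie in $\Lambda(\emptyset)$.

Let $k\ge1$. There are $D=2^{k(k-1)/2}$ isomorphism types of ordered tournaments with $k$ vertices. Put $\ell=QD+1$.

Choose tournaments $F_1,\dots,F_\ell$ successively, so that $F_i$ has no $(k-1,Q2^{n_i})$-scale, where $n_i=\sum_{j<i}|F_j|$. Let $F$ be an ordered tournament that contains all of them.

There is a tournament $G_{\ell+1}$ with the following property. For every colouring of its $k$-element subsets with $2^\ell$ colours, at most $D$ colours occur on some subtournament isomorphic to $F$. To obtain it, apply Theorem 2 to $F$. In the resulting structure, orient each pair $x<y$ from $x$ to $y$ if $x\to y$ holds there, and from $y$ to $x$ otherwise. This does not change the substructures isomorphic to $F$.

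For $i=\ell,\dots,1$, let $G_i=G_{i+1}^{(|F_i|)}$ as in Lemma 13. We show that $G_1$ has no $(k,Q)$-scale. Suppose that $(\Phi,\Lambda)$ is one.

We construct chains $C_i$ and subtournaments $X_i$ such that $|C_i|\le n_i$, $X_i$ is isomorphic to $G_i$, and $X_i$ is above $C_i$. Start with $C_1=\emptyset$ and $X_1=G_1$. For $i\le\ell$, choose a chain $S_i\subseteq X_i$ with $|S_i|\le|F_i|$ that maximizes $\Phi(C_i\cup S_i)$. Put $C_{i+1}=C_i\cup S_i$. By Lemma 13, choose $X_{i+1}\subseteq X_i$ above $S_i$.

By (I), the half-open intervals

$$I_i=\bigl(\Phi(C_i),\,\Phi(C_{i+1})\bigr],\qquad 1\le i\le\ell,$$

are pairwise disjoint. By (I), (II) and the choice of $S_i$, we have:

$(**)$ $\Phi(C_i\cup S)\in I_i$ for every nonempty chain $S\subseteq X_i$ with $|S|\le|F_i|$.

Colour each $k$-element set $T\subseteq X_{\ell+1}$ by $\{i:\Lambda(T)\cap I_i\ne\emptyset\}$. Each colour is a set of at most $Q$ indices. Take a subtournament of $X_{\ell+1}$ that is isomorphic to $F$ and on which at most $D$ colours occur. Since $\ell>QD$, some index $i$ belongs to none of these colours.

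Within that subtournament choose $Y$ isomorphic to $F_i$. Note that $Y\subseteq X_i$. For chains $S\subseteq Y$ and sets $T\subseteq Y$ with $|T|\le k-1$, define

$$\Phi'(S)=\Phi(C_i\cup S),\qquad \Lambda'(T)=\bigcup\{\Lambda(T\cup E):E\subseteq C_i,\ |T\cup E|\le k\}.$$

Conditions (I) and (II) are inherited, and $|\Lambda'(T)|\le Q2^{n_i}$.

To verify (III), choose $T_0\subseteq C_i\cup S$ with $|T_0|\le k$ and $\Phi'(S)\in\Lambda(T_0)$. If $|T_0\cap S|=k$, then $T_0\subseteq S$ and $S$ is nonempty. By $(**)$, the index $i$ would then belong to the colour of $T_0$, which is impossible. So $|T_0\cap S|\le k-1$, and $\Phi'(S)\in\Lambda'(T_0\cap S)$.

We have obtained a $(k-1,Q2^{n_i})$-scale on a tournament isomorphic to $F_i$. This contradicts the choice of $F_i$. ∎

The lower bound needs only recovery.

**Theorem 16** *Let $\mathcal D$ be $\mathcal C$ or $\mathcal H$. Suppose that $\mathbf M$ recovers on $\mathcal D$, has memory $(k,q)$ on $\mathcal D$, and does not loop on $\mathcal D$. Then for all $m$,*

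$$q(m)\,\bigl(2k(m)^2+1\bigr)^{k(m)}>m.$$

*In particular, every learner with constant memory that* **Bc**-*learns $\mathcal D$ from random texts loops.*

**Proof.** Suppose that the inequality fails for some $m$. Write $k=k(m)$ and $q=q(m)$, and put $N=q(2k^2+1)^k$, so that $N\le m$.

Let $Q=q(2k+1)^k$. By Lemma 15, choose a tournament $G$ with no $(k,Q)$-scale. Take $f$ from Lemma 10 with $n=\max(N,2|G|)$. Since $f$ is contained in a target of $\mathcal D$, the learner does not loop on $f$.

*Claim.* Every finite sequence from a chain target contained in $f$ leads to a small configuration.

To prove the Claim, consider small configurations $(s,u)$ whose tuple lies in such a chain target. Call the pair consisting of $s$ and the type of $u$ a *node*. A type is specified by saying, for each of $k$ positions, either that the position is unused, or what its label and its ranks under $<$ and $\to$ are. So there are at most $N$ nodes.

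By Lemma 10(a), the state $s$ and the type of $ue$ determine whether the update is large and, if it is small, its node. This defines a directed graph on the nodes and one further vertex, "large".

If the Claim fails, there is a path from the initial node to "large". A shortest such path has at most $N$ edges. Each edge comes with a type for $ue$, and each edge except the last with a selection of positions.

We realize this path in a transitive pattern, one edge at a time. Suppose that we have a tuple $u$ of vertices whose type is that of the current node. If the next edge requires $e$ to equal an entry of $u$, use that entry. Otherwise add a vertex with the required label. Insert it into each of the two linear orders $<$ and $\to$ at a place with the required relation to the entries of $u$. Then select the prescribed positions to obtain the next tuple.

The resulting pattern has at most $N$ vertices, so $f$ contains a copy of it. By Lemma 10(a), $\mathbf M$ follows the path on this copy. It reaches a large configuration after at most $N\le m$ different examples of a chain target. This contradicts the memory bound and proves the Claim.

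*A scale on $G$.* Replace each vertex $x$ of $G$ by two twins $x^0\to x^1$ with labels 0 and 1. Arrows between twins of different vertices are as in $G$. Choose an order $<$ in which the two twins of each vertex are consecutive. Fix a copy of this pattern in $f$.

For $S\subseteq G$, let $\widehat S$ be the set of examples of the twins of the members of $S$. If $S$ is a nonempty chain, then $\widehat S$ is a chain target.

For a chain $S$, let $\Gamma(S)$ be the set of configurations reached from the initial one by finite sequences from $\widehat S$. Let $\Gamma$ be the union of these sets. By the Claim, its members are small, so $\Gamma$ is finite.

For $c\in\Gamma$, let $\rho(c)$ be minus the number of members of $\Gamma$ that can be reached from $c$ by finite, possibly empty, sequences from $f$. Define

$$\Phi(S)=\max_{c\in\Gamma(S)}\rho(c),\qquad \Lambda(T)=\{\rho(s,u):(s,u)\in\Gamma\text{ and all entries of }u\text{ lie in }\widehat T\}.$$

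For $|T|\le k$ we have $|\widehat T|\le 2k$, so $|\Lambda(T)|\le Q$. Condition (I) holds because $\Gamma(S)$ grows with $S$. Condition (III) holds because a configuration attaining the maximum stores at most $k$ examples of $\widehat S$.

For (II), let $x$ be above the chain $S$. Choose $c\in\Gamma(S)$ with $\rho(c)=\Phi(S)$, and let $\sigma$ be a sequence from $\widehat S$ that leads to $c$. By Lemma 10(c), the conjecture of $c$ has the same value at both twins of $x$. So one of their examples, say $e$, contradicts it.

The learner recovers on the chain target $\widehat{S\cup\{x\}}$. Hence some extension $\sigma e\tau_1$ leads to a configuration $c'\in\Gamma(S\cup\{x\})$ whose conjecture agrees with $e$.

If a sequence $\tau_2$ from $f$ led from $c'$ back to $c$, then $\sigma$ and $e\tau_1\tau_2$ would form a loop. So $c$ cannot be reached from $c'$, while everything reachable from $c'$ is reachable from $c$. Therefore

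$$\Phi(S\cup\{x\})\ge\rho(c')>\rho(c)=\Phi(S).$$

Thus $(\Phi,\Lambda)$ is a $(k,Q)$-scale on $G$, a contradiction. ∎

We turn to the upper bound. A run of $t$ examples with increasing arguments proves that $t$ different examples have been seen. It can be recognized with one stored example and a counter.

**Theorem 17** *Every $(d,r)$-describable class is* **Ex**-*learnable from random texts by a learner with $k(m)=2d+1$ and $q(m)=O((m+1)^2)$, where the constant depends only on $d$ and $r$. On any sequence with $m$ different examples, this learner changes its conjecture at most $m$ times. In particular, it does not loop.*

*If infinitely many arguments lie outside the domains of all targets, the learner can also be made decisive.*

**Proof.** The learner keeps a description $(j,u)$ of its current conjecture and a *score* $t$. Initially the conjecture is zero and $t=0$.

It does nothing until an example contradicts its conjecture. Then it starts a *search*, during which the conjecture stays unchanged. The search consists of trials numbered $0,1,2,\dots$. Trial $i$ works as follows.

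1. Put $j'=i\bmod r$, and store the next $d$ examples as $u'$.
2. Read further examples for as long as they agree with $H(j',u')$ and their arguments increase strictly. The trial fails at the first violation.
3. If $t+1$ examples pass step 2, adopt the description $(j',u')$, increase $t$ by one, and end the search.

The learner stores $u$, $u'$ and the last example of step 2. Its state consists of $t$, a counter bounded by $t$, and a bounded amount of further information.

The score never exceeds the number of different examples seen. Numbering the states in order of score gives the bound on $q$. Every change of conjecture increases the score, which gives the bound on the number of changes.

Fix a target $f$, a distribution with support $f$, and a correct description $(j^*,u^*)$ with $u^*$ from $f$. Let $p>0$ be the probability of drawing $u^*$ in step 1.

A correct conjecture is never abandoned, and a wrong one is almost surely contradicted. A wrong conjecture with score $t$ agrees with $t$ different examples of $f$ and disagrees with another. So $|f|\ge t+1$, and the probability $\pi$ that $t+1$ independent examples have strictly increasing arguments is positive.

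In the search that follows, the trials are independent, and each succeeds with probability at most $\pi$. Every trial with $j'=j^*$ succeeds with the description $(j^*,u^*)$ with probability $p\pi$. So the search almost surely ends.

If $t\ge1$, then $\pi\le1/2$. The probability that the search ends with a correct conjecture is then at least

$$\sum_{i\ge0}(1-\pi)^{ir+r-1}p\pi=\frac{(1-\pi)^{r-1}p\pi}{1-(1-\pi)^r}\ge\frac{p}{r2^{r-1}}.$$

This bound does not depend on $t$ or on the earlier history. Hence a correct conjecture is almost surely adopted after finitely many searches.

Finally, suppose that $z_0,z_1,\dots$ are different arguments outside the domains of all targets. Change the conjecture held at score $t$ so that it is 1 at $z_t$ and 0 at every other $z_i$. This does not affect correctness. Conjectures with different scores are now different, so the learner is decisive. ∎

Moran and Yehudayoff [21] proved that every class of total 0/1-valued functions of finite VC dimension has a sample compression scheme of finite size with finite side information. So Theorem 17 applies to the nonempty finite restrictions of any such class.

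**Corollary 18** *Consider learning from random texts without loops.*

(a) *With a constant number of stored examples, $2\log m+O(1)$ bits of state suffice for every class that is learnable from random texts with constant memory. For $\mathcal C$ and $\mathcal H$, at least $\log m-O(1)$ bits are necessary.*

(b) *With a constant number of states, $O(\log m/\log\log m)$ stored examples suffice for every such class. For $\mathcal C$ and $\mathcal H$, $\Omega(\log m/\log\log m)$ are necessary.*

*For $\mathcal C$ and $\mathcal H$, all these bounds also hold for decisive and for Wr-decisive learning.*

**Proof.** The lower bounds follow from Theorem 16. The upper bound in (a) follows from Proposition 7 and Theorem 17.

For (b), we simulate the learner of Theorem 17 and write its state as a word of stored examples. Let $q_0(t)=O((t+1)^2)$ be the number of its states with score at most $t$. Let $n(t)$ be the least $n\ge1$ with $n^n\ge q_0(t+1)$. Then $n(t)=O(\log t/\log\log t)$. Choose $t_0\ge1$ such that $n(t)\le t$ for all $t\ge t_0$.

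States with score at most $t_0$ are kept directly. Whenever the score reaches a value $t\ge t_0$, the simulation pauses until a stored pool of different examples has grown to size $n(t)$. The target has at least $t$ examples, so the pause almost surely ends.

A state with score $t>t_0$ is stored as a word over the pool whose length is the size of the pool. This is possible because the pool already has at least $n(t-1)$ members. The word is rewritten whenever the pool grows. The new learner also records in its state the length of the simulated tuple, so that it can separate the three parts of its own tuple.

This uses finitely many states and at most $2d+1+2n(m)$ stored examples. The pauses affect neither convergence nor the bound on the number of changes.

The last assertion holds because no target in $\mathcal C$ or $\mathcal H$ is defined at a number $3i+2$. ∎

## 7 Total Functions

If the targets are total and all examples recur, the learner can wait for the value at any argument it chooses. It can then use identification by enumeration [13] with constant memory. We do not claim that the following learner is computable.

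**Proposition 19** *Every $(d,r)$-describable class of total functions has a decisive learner with $3d$ stored examples and finitely many states that* **Ex**-*learns it from every text in which each example occurs infinitely often. In particular, it learns the class from random texts.*

**Proof.** Enumerate the pairs $(j,\bar x)$ with $j<r$ and $\bar x\in\mathcal N^d$. Call $(j,\bar x)$ a *name* of a total function $h$ if $H(j,u)=h$, where $u$ is $\bar x$ labelled according to $h$.

The learner starts with the zero conjecture. Whenever its conjecture is contradicted, it continues through the enumeration from where it last stopped. For each pair $(j,\bar x)$, it waits until it has collected the tuple $u$ of examples with arguments $\bar x$. It adopts $h=H(j,u)$ and stops if $h$ is not zero and $(j,\bar x)$ is the first name of $h$.

It stores one tuple for its conjecture, one for its position in the enumeration, and the one being collected.

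No conjecture is adopted twice, and every wrong conjecture is eventually contradicted. If the target is zero, the initial conjecture is correct. Otherwise the target has a first name. The learner reaches that name, adopts the target and keeps it. ∎

## 8 Summary and Open Problems

Returning to wrong conjectures can save memory, and the saving does not depend on any limit on computation. On $\mathcal C$, a learner that returns needs one stored example and never abandons a correct conjecture. Every learner with constant memory that recovers on $\mathcal C$ can be made to return to a refuted conjecture any number of times.

The table gives the memory needed without loops. The last three rows refer to the worst case among classes learnable from random texts with constant memory.

| Setting | Memory needed without loops |
|---|---|
| Every text, class $\mathcal C$, any bound $q(m)$ on states | between $2^{\Omega(\sqrt{\log m})}$ and $m$ examples |
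| Random texts, constant number of examples | $\Theta(\log m)$ bits of state |
| Random texts, constant number of states | $\Theta(\log m/\log\log m)$ examples |
| Random texts, total functions | constant |

We leave three questions open.

(a) What is the exact cost on arbitrary texts? Is there a class, learnable from every text with constant memory, for which avoiding loops requires $m^{\Omega(1)}$ stored examples?

(b) Can the finite restrictions of every total class of finite VC dimension be learned from random texts with constant memory and without loops? The related problem of compressing such classes is discussed in [11,21,22].

(c) How much memory is needed on random texts if a return is allowed with a small positive probability?
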